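# PROMPT GENERALIZATION UNDER WITHIN-CLASS SCORE VARIATION IN LOG-LINEAR AUTOREGRESSIVE POLICIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Score variation among equally rewarded responses can dominate the covariance of a policy-gradient update, but it need not determine how many training prompts are required. We study autoregressive softmax policies whose logits are linear in the trained parameters $\theta$, with arbitrary rewards in $[0,1]$. Let $\Lambda$ bound the largest curvature of every response log-likelihood and the squared distance between next-token features. With $n$ i.i.d. prompts, the gap between training and held-out sampled accuracy is $\tilde O(\sqrt{(1+\Lambda\|\theta\|^2)/n})$, simultaneously for all $\theta$. Response length and vocabulary size otherwise enter only through a logarithm. The parameter dimension does not appear, nor does the score-covariance trace, which can exceed $\Lambda$ by a factor proportional to response length. A lower bound matches the rate up to the logarithm. The proof simulates an entire response from one Gaussian observation of the weights. For on-policy, unclipped Group Relative Policy Optimization (GRPO) with binary rewards, fixed group size, and sufficiently small plain gradient steps, the gap at training time $\tau$ is $\tilde O(\sqrt{(1+\Lambda\tau)/n})$. This allows repeated prompts and adaptive allocation with importance weights at most two. Counterexamples show that a step-size restriction is necessary and that the curvature bound cannot be replaced by a bound on its mean over responses.

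## 1 INTRODUCTION

A policy can need many responses to estimate its gradient and still need few prompts to generalize. The distinction matters for GRPO (Shao et al., 2024), because responses can be regenerated while each new prompt needs a reliable verifier. At a policy chosen in advance, the law of total covariance separates these two sources of error. That calculation does not apply to a policy fitted to the same prompts. For fitted policies, standard generalization arguments pay for the whole trace of the score covariance, even when responses are unlimited.

We remove this trace for log-linear autoregressive policies. First, we construct a decoder that reproduces the policy's response distribution from noisy weights. The required precision depends on the largest curvature along a response. Second, we obtain a generalization bound that holds for every optimizer and charges only for the part of the update that remains visible through the noise. Third, we bound that part along GRPO training. The decoder is only a proof device: the generalization bounds concern the original policy with ordinary sampling.

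**Relation to covariance analyses.** Anonymous (2026) decomposes GRPO's fixed-policy covariance into success-count and within-class terms. In their two audited models, the median within-class fractions at group size eight are 97.8% and 82.4%. They train repeatedly on 32 prompts and identify prompt sampling and successive policy updates as matters for further analysis. Zhou et al. (2026) separate prompt and response variance when each update draws prompts from the target distribution. O'Brien et al. (2026) find that GRPO's parameter displacement exceeds that of a pure-noise model by only 2–8% in their runs. We ask whether this accumulated variation causes overfitting to a fixed prompt set.

## 2 RELATED WORK AND BOUND DISTINCTIONS

**Weight perturbation.** PAC-Bayes bounds (McAllester, 1999) certify a predictor with random weights. Returning to the trained weights requires a margin or a sensitivity penalty (Langford & Shawe-Taylor, 2002; Neyshabur et al., 2018; Wang et al., 2019; Neu et al., 2021). If $D$ bounds the trace of the log-likelihood curvature, Pinsker's inequality charges $O(\sigma\sqrt D)$ for noise of scale $\sigma$. The resulting rate is $(D\|\theta\|^2/n)^{1/4}$. One can avoid the penalty by defining the policy as a Gaussian mixture (Sakhi et al., 2023; Aouali et al., 2023). We show that an ordinary softmax sequence model already has such a representation, up to a small error.

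**Norm-based complexity.** Vector contraction depends polynomially on the number of outputs (Maurer, 2016). For general Lipschitz functions of a vector-valued linear predictor, size-independent sample complexity is exponential or infinite (Magen & Shamir, 2023). Daniely & Granot (2019) and Magen & Shamir (2023) obtain positive results for feed-forward networks with smooth activations. Here the reward is an arbitrary function of a long sequence, and each token's features depend on the preceding samples.

**Generalization in post-training.** Zhu et al. (2026) obtain numerically non-vacuous bounds for compressed updates. Li et al. (2026) analyze learning from human feedback under a feature-coverage condition. Mousavi-Hosseini & Erdogdu (2026) treat linear autoregressive policies with a unique correct response and a margin. Joshi et al. (2025) study length dependence for deterministic generators. We assume no compression, coverage, margin, or realizability.

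**Sources of the proof techniques.** Lou et al. (2025) convert scalar Gaussian observations into other distributions with polylogarithmic loss of precision. Brennan et al. (2018) use rejection sampling for related reductions. Answering adaptive queries from one Gaussian observation is a matrix form of an idea in adaptive privacy composition (Smith & Thakurta, 2022). We also use the trace argument of Hsu et al. (2012) and the information inequality of Russo & Zou (2016). The step specific to sequence models is to make all tokens share one precision budget, measured in operator norm.

## 3 POLICY AND ASSUMPTIONS

A response is $y\in\mathcal V^T$, where $2\le|\mathcal V|<\infty$. Shorter responses are padded with zero-feature tokens. At a prefix $h=(x,y_{<t})$, let

$$\pi_\theta(a\mid h)\propto\pi_0(a\mid h)\exp\langle\theta,\phi(h,a)\rangle,\qquad \theta\in\mathbb R^d. \tag{1}$$

The base policy $\pi_0$ and features $\phi$ are arbitrary measurable functions, fixed before the training prompts are drawn. Thus $\theta$ is the displacement from the base model. This form covers output-layer training and networks linearized in a tangent space. Define

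$$F_\theta(h)=\mathrm{Cov}_{a\sim\pi_\theta(\cdot\mid h)}\,\phi(h,a),\qquad \Gamma_\theta(x,y)=\sum_{t=1}^T F_\theta(x,y_{<t})=-\nabla_\theta^2\log\pi_\theta(y\mid x).$$

We use two conditions with a common constant $\Lambda>0$.

- **(A1)** $\|\phi(h,a)-\phi(h,a')\|^2\le\Lambda$ for all $h,a,a'$.
- **(A2)** $\Gamma_\theta(x,y)\preceq\Lambda I$ for all $\theta,x,y$.

Some results use only (A1) and the violation probability

$$\rho_x(\theta)=\Pr_{y\sim\pi_\theta(\cdot\mid x)}\big(\|\Gamma_\theta(x,y)\|_{\rm op}>\Lambda\big).$$

For an output layer with hidden states $f_t$, both conditions hold with $\Lambda=2\sup_{x,y}\|\sum_t f_tf_t^\top\|_{\rm op}$. This is independent of $T$ for orthonormal states and proportional to $T$ for identical states.

Fix any reward $r(x,y)\in[0,1]$, and draw training prompts $x_1,\dots,x_n$ i.i.d. Put

$$p_x(\theta)=\mathbb E_{y\sim\pi_\theta(\cdot\mid x)}r(x,y),\qquad J_n=\frac1n\sum_i p_{x_i},\qquad J=\mathbb E_xp_x,\qquad \mathrm{gap}=J_n-J.$$

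For binary rewards, let $s=\nabla_\theta\log\pi_\theta(y\mid x)$ be the score. Write $\Delta$ for the difference between its two class means and $\Sigma_\pm$ for its class covariances. At one prompt,

$$\mathbb E\Gamma_\theta=\mathbb Ess^\top=p(1-p)\Delta\Delta^\top+p\Sigma_++(1-p)\Sigma_-.$$

Under (A2), the rank-one term has trace at most $\Lambda$. Any excess of the total trace over $\Lambda$ is therefore within-class variation. The total can have order $T\Lambda$, as in Proposition 7(b).

## 4 A GAUSSIAN REPRESENTATION OF RESPONSE SAMPLING

Running the policy at perturbed weights can change its response distribution substantially, because errors accumulate over tokens. A suitable decoder instead makes the weight noise part of the sampling randomness.

**Theorem 1** (Gaussian representation)**.** *Assume (A1). For $0<\varepsilon\le1$, let*

$$\ell=\lceil\log(4T|\mathcal V|/\varepsilon)\rceil,\qquad \kappa\ge1000\Lambda\ell^2.$$

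*There is a randomized map $\mathsf{Dec}(x,w)$, independent of $\theta$, that returns a response or a failure symbol $\perp$ and has the following property. For every $\theta$, $x$, and $A\subseteq\mathcal V^T$, if $w\sim\mathcal N(\theta,I/\kappa)$, then*

$$\pi_\theta(A\mid x)-\rho_x(\theta)-\varepsilon\ \le\ \Pr(\mathsf{Dec}(x,w)\in A)\ \le\ \pi_\theta(A\mid x)+\varepsilon. \tag{2}$$

*Proof.* Rescale features and parameters so that $\Lambda=1$. Adding independent noise lowers precision, so we may take $\kappa=2\lambda$ with $\lambda=500\ell^2$. Note that $\ell\ge3$. Draw $Z\sim\mathcal N(0,I)$ and set

$$\vartheta=w+Z/\sqrt\kappa,\qquad w'=w-Z/\sqrt\kappa.$$

These are independent $\mathcal N(\theta,I/\lambda)$ vectors. We use $\vartheta$ to propose tokens and $w'$ to correct the proposals.

*Step 1: adaptive queries.* Suppose that, conditional on the history, $u\sim\mathcal N(Q\theta,Q)$ for a known $Q\succ0$. Given a query $v$ with $Q-vv^\top\succ0$, draw a fresh $\zeta\sim\mathcal N(0,1)$ and put

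$$X=v^\top Q^{-1}u+\sqrt{1-v^\top Q^{-1}v}\;\zeta,\qquad u'=u-Xv,\qquad Q'=Q-vv^\top.$$

Then $X\sim\mathcal N(\langle v,\theta\rangle,1)$ and $\mathrm{Cov}(u,X)=v$. Hence $u'$ is independent of $X$ and has law $\mathcal N(Q'\theta,Q')$. The history records $X$, but not $u$ or $\zeta$, so the construction can be repeated.

Start from $u=\lambda w'$ and $Q=\lambda I$. We can then answer adaptively chosen queries $v_j$, each with fresh standard normal error, as long as

$$\sum_jv_jv_j^\top\prec\lambda I. \tag{3}$$

The decoder returns $\perp$ if a query would violate (3). Call the version that receives such answers without a budget the *ideal decoder*. The two can be coupled to agree until the first violation.

*Step 2: one token.* At prefix $h$, put

$$\hat\pi=\pi_\vartheta(\cdot\mid h),\qquad \psi_a=\phi(h,a)-\mathbb E_{\hat\pi}\phi(h,\cdot),\qquad z_a=\langle\theta-\vartheta,\psi_a\rangle.$$

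Let $\beta=8\ell$. Draw $M=10\ell$ independent proposals from $\hat\pi$. For each proposal $a$, query $\sqrt\beta\,\psi_a$ and form

$$\hat z=X/\sqrt\beta-\langle\vartheta,\psi_a\rangle\sim\mathcal N(z_a,1/\beta).$$

Accept the proposal with probability $\min\{1,\exp(\hat z-2-1/(2\beta))\}$. After all $M$ queries, emit the first accepted proposal. Return $\perp$ if there is none.

Call $h$ *good* if $|\langle\theta-\vartheta,\phi(h,a)-\phi(h,a')\rangle|\le1$ for all $a,a'$. A fixed prefix fails to be good with probability at most $|\mathcal V|^2e^{-\lambda/2}\le e^{-\ell}$. At a good prefix, $|z_a|\le1$. The ideal acceptance probability $\alpha_a$ is at most $e^{z_a-2}$, and Gaussian exponential tilting gives

$$\alpha_a\ge e^{z_a-2}\Pr\Big(\mathcal N(z_a+\tfrac1\beta,\tfrac1\beta)\le2+\tfrac1{2\beta}\Big)\ge e^{z_a-2}(1-e^{-\ell}).$$

Since $\mathbb E_{\hat\pi}z_a=0$, Jensen's inequality shows that each proposal is accepted with probability at least $1/10$. Thus all are rejected with probability at most $e^{-\ell}$. Also $\pi_\theta(a\mid h)\propto\hat\pi(a)e^{z_a}$. The ideal decoder consequently emits $a$ with probability at least $(1-e^{-\ell})^2\pi_\theta(a\mid h)$.

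*Step 3: a whole response.* Conditional on $\vartheta$, a response $y$ with only good prefixes has ideal probability at least $(1-2Te^{-\ell})\pi_\theta(y\mid x)$. Averaging over $\vartheta$ gives, for every $A$,

$$\Pr(\text{ideal output lies in }A\text{ and has only good prefixes})\ge\pi_\theta(A\mid x)-3Te^{-\ell}. \tag{4}$$

Applying (4) to $\mathcal V^T\setminus A$ proves the upper bound in (2), because enforcing the budget only replaces outputs by $\perp$.

*Step 4: the budget.* Number the ideal proposals $j=1,\dots,TM$, and let $B_j=\psi_j\psi_j^\top$, with $B_j=0$ after a failure. By (A1), $\mathrm{tr}B_j\le1$. Lemma 9 in Appendix A gives

$$\sum_jB_j\prec2\sum_j\mathbb E_{j-1}B_j+3\ell I \tag{5}$$

except with probability at most $10T\ell/(e^{3\ell}-1-3\ell)\le Te^{-\ell}$.

For a proposal at prefix $h$, we have $\mathbb E_{j-1}B_j=F_\vartheta(h)$. If $h$ is good, then $\hat\pi\le e\,\pi_\theta(\cdot\mid h)$, so $F_\vartheta(h)\preceq eF_\theta(h)$. Suppose the ideal output has only good prefixes, satisfies $\Gamma_\theta\preceq I$, and (5) holds. Then

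$$\sum_jv_jv_j^\top=\beta\sum_jB_j\prec8\ell(20e\ell+3\ell)I\prec500\ell^2I.$$

The budget is therefore never violated. Applying (4) to $A\cap\{\Gamma_\theta\preceq I\}$ proves the lower bound in (2), since $4Te^{-\ell}\le\varepsilon$. □

## 5 GENERALIZATION ACROSS PROMPTS

A randomized training procedure produces a law $\mu$ for $\theta$, conditional on the training prompts. With $Z$ an independent standard Gaussian vector, define

$$w=\theta+Z/\sqrt\kappa,\qquad \mathcal C(\mu)=\mathbb E\big\|\mathbb E[\theta\mid w]\big\|^2\le\mathbb E\|\theta\|^2.$$

This is the squared size of the part of the update that can be predicted from noisy weights.

**Theorem 2** (Trace-free generalization)**.** *Assume (A1), and fix $\varepsilon,\kappa$ as in Theorem 1 and $0<\delta<1$. Put*

$$R(\mu)=\sqrt{\frac{\kappa\,\mathcal C(\mu)/2+\log(2/\delta)}{n}}+2\varepsilon.$$

*With probability at least $1-\delta$ over the prompts, every law $\mu$ with finite second moment satisfies*

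$$\mathbb E_\mu\,\mathrm{gap}(\theta)\le R(\mu)+\frac1n\sum_i\mathbb E_\mu\,\rho_{x_i}(\theta). \tag{6}$$

*If (A2) also holds, then on the same event*

$$\big(\mathbb E_\mu\,\mathrm{gap}(\theta)^2\big)^{1/2}\le R(\mu). \tag{7}$$

*Proof.* Give $\perp$ reward zero. Let $\tilde p_x(w)$ be the decoder's expected reward, and let

$$H(w)=\frac1n\sum_i\tilde p_{x_i}(w)-\mathbb E_x\tilde p_x(w).$$

For fixed $w$, Hoeffding's lemma gives $\mathbb Ee^{tH(w)}\le e^{t^2/(8n)}$ over the prompts. Substituting $t=\sqrt{2n}\,\zeta$ and averaging over a standard normal $\zeta$ gives $\mathbb Ee^{nH(w)^2}\le\sqrt2$.

Let $P=\mathcal N(0,I/\kappa)$. By Markov's inequality, $\mathbb E_Pe^{nH^2}\le2/\delta$ with probability at least $1-\delta$. On that event, the entropy inequality $\mathbb E_Qf\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^f$ gives

$$n\,\mathbb E_QH^2\le\mathrm{KL}(Q\|P)+\log(2/\delta)\quad\text{for every }Q.$$

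Take $Q$ to be the law of $w$. Its density relative to $P$ is $\mathbb E_\mu\exp(\kappa\langle\theta,w\rangle-\kappa\|\theta\|^2/2)$, whose logarithmic gradient is $\kappa\,\mathbb E[\theta\mid w]$. The Gaussian logarithmic Sobolev inequality (Gross, 1975) therefore gives

$$\mathrm{KL}(Q\|P)\le\frac1{2\kappa}\mathbb E_Q\Big\|\nabla\log\frac{dQ}{dP}\Big\|^2=\frac\kappa2\,\mathcal C(\mu). \tag{8}$$

Finally, integrating (2) over the level sets of the reward gives

$$p_x(\theta)-\rho_x(\theta)-\varepsilon\le\mathbb E_Z\tilde p_x(w)\le p_x(\theta)+\varepsilon. \tag{9}$$

Use the left inequality on training prompts and the right inequality on a new prompt to obtain (6). Under (A2), we have $\rho_x=0$, so $|\mathrm{gap}(\theta)-\mathbb E_ZH(w)|\le2\varepsilon$. Jensen's and Minkowski's inequalities give (7). □

Bound (6) involves curvature only at the trained policy, on its own responses to the training prompts. It requires no curvature bound on held-out prompts.

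**Corollary 3** (Any optimizer)**.** *Assume (A1)–(A2), and let $\ell=\lceil\log(4nT|\mathcal V|)\rceil$. With probability at least $1-\delta$, every $\theta$ satisfies*

$$|\mathrm{gap}(\theta)|\le\sqrt{\frac{500\Lambda\ell^2\|\theta\|^2+\log(2/\delta)}{n}}+\frac2n.$$

*Proof.* Apply (7) to point masses, with $\varepsilon=1/n$ and $\kappa=1000\Lambda\ell^2$. □

In particular, maximizing $J_n$ over $\|\theta\|\le B$ comes within $\alpha$ of the best held-out accuracy in that ball using $\tilde O((1+\Lambda B^2)/\alpha^2)$ prompts. A standard hypercube argument, given in Appendix B, shows that this rate is optimal up to the logarithm.

**Proposition 4** (Prompt lower bound)**.** *Let $\Lambda B^2\ge1$ and $n\ge1$. There are a policy class satisfying (A1)–(A2) and a binary reward with the following property. Every procedure that outputs $\hat\theta$ from $n$ prompts, even with unlimited responses, has*

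$$\max_{\|\theta\|\le B}J(\theta)-\mathbb EJ(\hat\theta)\ge\frac1{80}\min\Big\{1,\sqrt{\Lambda B^2/n}\Big\}$$

*for some prompt distribution.*

The norm in Corollary 3 includes accumulated sampling noise. The next lemma shows that $\mathcal C(\mu)$ discounts this noise when it is small in each direction. Call $W$ *$c$-sub-Gaussian* if $\mathbb Ee^{\langle v,W\rangle}\le e^{c\|v\|^2/2}$ for all $v$.

**Lemma 5** (Drift and noise)**.** *Let $\theta=U+W$, where $W$ is $c$-sub-Gaussian and $U$ may depend on $W$. Then*

$$\mathcal C(\mu)\le6\,\mathbb E\|U\|^2+4\kappa c\,\mathbb E\|W\|^2.$$

*Proof.* If $\kappa c\ge1$, use $\mathcal C(\mu)\le\mathbb E\|\theta\|^2$. Otherwise, let $b=\mathbb E[W\mid w]$. For fixed $w$, apply the entropy inequality to $\langle b/c,W\rangle$. This gives $\|b\|^2\le2c\,\mathrm{KL}(P_{W\mid w}\|P_W)$. Averaging and using data processing for mutual information,

$$\mathbb E\|b\|^2\le2c\,I(W;w)\le2c\,I(\theta;w)\le\kappa c\,\mathbb E\|\theta\|^2.$$

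The last step bounds $I(\theta;w)$ by $\mathbb E\,\mathrm{KL}(\mathcal N(\theta,I/\kappa)\|P)$. Now combine $\mathcal C(\mu)\le2\mathbb E\|U\|^2+2\mathbb E\|b\|^2$ with $\|\theta\|^2\le2\|U\|^2+2\|W\|^2$. □

## 6 REPEATED PROMPTS AND GRPO TRAINING

Assume binary rewards. For a fresh on-policy group of size $G\ge2$, the standardized estimator is

$$\hat g=\frac{G^{-1}\sum_j(r_j-\bar r)s_j}{\hat\sigma},\qquad \hat\sigma^2=G^{-1}\sum_j(r_j-\bar r)^2,$$

with $\hat g=0$ when $\hat\sigma=0$. At step $k$, select training prompt $i$ with probability $q_{k,i}\ge1/(2n)$. These probabilities may depend on all training prompts and on the history. Starting from $\theta_0=0$, make $N$ updates

$$\theta_{k+1}=\theta_k+\eta Y_k,\qquad Y_k=\frac{\hat g}{nq_{k,i}}.$$

The probability floor and importance weight match the allocation experiment of Anonymous (2026), but our allocation need not be frozen.

All expectations in this section condition on the training prompts. A subscript $k$ also conditions on the history before step $k$. Define

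$$\tau=N\eta,\qquad V=\frac1N\sum_{k<N}\mathbb E\,\mathrm{tr}\,\mathrm{Cov}_k(Y_k),$$

$$\kappa=1000\,G\Lambda\big\lceil\log(4GT|\mathcal V|nN)\big\rceil^2,\qquad \nu=\kappa\,\eta\,\tau\sqrt{\Lambda V}.$$

**Theorem 6** (Generalization along training)**.** *Assume (A1)–(A2) and $\eta\le1/(4G\Lambda)$. With probability at least $1-\delta$ over the prompts,*

$$\mathbb E\,\mathrm{gap}(\theta_N)^2\le C\,\frac{\kappa\tau(1+\nu)+\nu^2+\log(2/\delta)}{n}, \tag{10}$$

*where $C$ is an absolute constant. If each $Y_k$ is norm-clipped, the same bound holds for every $\eta$, with $\kappa\tau(1+\nu)$ replaced by $\kappa\Lambda\tau^2$ and $V$ computed from the clipped updates.*

*Proof.* Take $\varepsilon=1/(nN)$. Write $\theta_N=U+W$, where

$$U=\eta\sum_k\mathbb E_kY_k,\qquad W=\sum_k\xi_k,\qquad \xi_k=\eta(Y_k-\mathbb E_kY_k).$$

*Step 1: the noise.* Condition (A2) gives

$$\pi_{\theta+v}(y\mid x)\ge\pi_\theta(y\mid x)\exp\big(\langle v,s\rangle-\Lambda\|v\|^2/2\big).$$

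Summing over $y$ shows that $s$ is $\Lambda$-sub-Gaussian. Cauchy–Schwarz gives $\langle v,\hat g\rangle^2\le G^{-1}\sum_j\langle v,s_j\rangle^2$. The function $t\mapsto\cosh\sqrt t$ is convex and increasing, and the importance weight is at most two. Hence

$$\mathbb E_k\langle v,Y_k\rangle^2\le4\Lambda\|v\|^2,\qquad \mathbb E_k\cosh\langle v,Y_k\rangle\le e^{2\Lambda\|v\|^2}.$$

Clipping preserves both bounds. For a conditionally independent copy $Y_k'$,

$$\mathbb E_ke^{\langle v,Y_k-\mathbb E_kY_k\rangle}\le\mathbb E_k\cosh\langle v,Y_k-Y_k'\rangle\le\mathbb E_k\cosh\langle2v,Y_k\rangle\le e^{8\Lambda\|v\|^2}.$$

Thus $\xi_k$ is conditionally $16\Lambda\eta^2$-sub-Gaussian, and $W$ is $16\Lambda N\eta^2$-sub-Gaussian. Martingale orthogonality gives $\mathbb E\|W\|^2=N\eta^2V$. Theorem 2 and Lemma 5 yield

$$\mathbb E\,\mathrm{gap}(\theta_N)^2\le C\,\frac{\kappa\,\mathbb E\|U\|^2+\nu^2+\log(2/\delta)}n. \tag{11}$$

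The second-moment bound gives $\|U\|^2\le4\Lambda\tau^2$, which proves the clipped case.

*Step 2: the objective.* Without clipping, the expected update is the gradient of a transformed success rate (Davis & Recht, 2025). We need its finite-group form. Conditioning on the success count gives $\mathbb E\hat g=m_G(p)\Delta$ (Bay & Yearick, 2026; Anonymous, 2026), where

$$m_G(p)=\sum_{j=1}^{G-1}\binom Gjp^j(1-p)^{G-j}\frac{\sqrt{j(G-j)}}G.$$

Also $\nabla p=p(1-p)\Delta$. For $0\le j\le G-1$, define

$$f(j)=\sum_{i=1}^j\frac1{\sqrt{i(G-i)}}\le\int_0^G\frac{dt}{\sqrt{t(G-t)}}<4.$$

If $K\sim\mathrm{Binomial}(G-1,p)$, then

$$\frac d{dp}\mathbb Ef(K)=(G-1)\sum_{j=1}^{G-1}\binom{G-2}{j-1}\frac{p^{j-1}(1-p)^{G-1-j}}{\sqrt{j(G-j)}}=\frac{m_G(p)}{p(1-p)}.$$

Consequently $\mathbb E_kY_k=\nabla\Phi(\theta_k)$, where $\Phi$ averages $\mathbb Ef(K)$ over the training prompts.

The function $\Phi$ is an expected reward in $[0,4]$ for the policy that generates $G-1$ responses in succession. That policy has length at most $GT$ and satisfies (A1)–(A2) with constant $G\Lambda$. In terms of its score and curvature, $\nabla^2\Phi=\mathbb E[fss^\top]-\mathbb E[f\Gamma]$. Both terms lie between $0$ and $4G\Lambda I$, so $\Phi$ is $4G\Lambda$-smooth.

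*Step 3: the drift.* Let $\theta_k^+=\theta_k+\eta\nabla\Phi(\theta_k)$. Smoothness gives

$$\Phi(\theta_k^+)\ge\Phi(\theta_k)+\frac\eta2\|\nabla\Phi(\theta_k)\|^2.$$

Apply (9) to the concatenated policy. It provides a function $\tilde\Phi$ with values in $[0,4]$ such that $|\Phi(\theta)-\mathbb E_Z\tilde\Phi(\theta+Z/\sqrt\kappa)|\le4\varepsilon$ for all $\theta$.

Put $V_k=\mathrm{tr}\,\mathrm{Cov}_k(Y_k)$. Conditional on the history, apply Pinsker's inequality, (8), and Lemma 5 to $\xi_k$ with zero drift. The total variation distance between $\xi_k+Z/\sqrt\kappa$ and $Z/\sqrt\kappa$ is at most $4\kappa\eta^2\sqrt{\Lambda V_k}$. Therefore

$$\mathbb E_k\Phi(\theta_{k+1})\ge\Phi(\theta_k^+)-16\kappa\eta^2\sqrt{\Lambda V_k}-8\varepsilon.$$

Sum over $k$, and use Jensen's inequality and $0\le\Phi\le4$:

$$\frac\eta2\sum_k\mathbb E\|\nabla\Phi(\theta_k)\|^2\le4+16\nu+\frac8n\le16(1+\nu).$$

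Cauchy–Schwarz gives $\mathbb E\|U\|^2\le32\tau(1+\nu)$. Substitution into (11) proves (10). □

**Prompt and completion budgets.** Fix $G$ and a training time $\tau$, and take a step size allowed by Theorem 6. A root-mean-square gap of order $\alpha$ follows from the two conditions

$$n\ge\frac{\kappa\tau+\log(2/\delta)}{\alpha^2},\qquad N\ge\kappa\tau^2\sqrt{\Lambda V}.$$

The second condition is $\nu\le1$. The covariance trace appears only there, so additional groups at the same prompts can pay for it. An allocation that reduces $V$ lowers this completion requirement and leaves the prompt requirement unchanged up to logarithms.

At $\nu=1$, the accumulated noise satisfies $\kappa\,\mathbb E\|W\|^2=\sqrt{V/\Lambda}$. This can be arbitrarily large, although the noise contributes only a constant to the numerator of (11). The dependence on training time is also polynomial despite nonconvexity. The usual stability argument for smooth nonconvex losses (Hardt et al., 2016) loses a factor exponential in $\tau$ at constant step size.

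## 7 WHICH CONDITIONS ARE NEEDED

Theorem 6 excludes a constant gap until $\Lambda\tau$ is comparable to $n$, up to logarithms, provided $\nu\le1$. Neither restriction can simply be dropped.

**Proposition 7** (Two ways to overfit)**.** *Fix $n$, and use $G=2$ with uniform allocation. The following instances satisfy (A1)–(A2) with $\Lambda=1$.*

*(a) There is an instance with $\mathbb E\,\mathrm{gap}(\theta_N)\ge1/5$ whenever $\eta\le1$ and $\tau\ge14n$.*

*(b) There is a sequence of instances with $N=n$, $\eta\to0$, and $\kappa\tau\to0$ such that $\liminf\mathbb E\,\mathrm{gap}(\theta_N)\ge1/(4e)$, also averaging over prompts. In each instance, the exact expected update remains at $\theta=0$, where the gap is zero.*

Part (b) shows that within-class variation alone can cause overfitting. The next result shows why the largest eigenvalue of the averaged score covariance cannot replace (A2).

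**Proposition 8** (Mean curvature is insufficient)**.** *For each integer $k\ge1$, there are $c_k>0$ and binary-vocabulary instances of arbitrarily large length $T$ with the following properties. Condition (A1) holds with $\Lambda=1$, and $\mathbb E_y\Gamma_\theta(x,y)\preceq I$ for all $x,\theta$. Nevertheless, for some $n\ge c_k\log^kT$, every sample of $n$ prompts satisfies $\sup_{\|\theta\|\le1}\mathrm{gap}(\theta)\ge c_k$.*

Thus Corollary 3 fails under a mean-curvature bound, even if $\ell$ is raised to any fixed power. The construction uses Reed–Muller codes and follows the connection between local decoding and uniform convergence found by Briët et al. (2019). Both propositions are proved in Appendix B.

## 8 LIMITATIONS AND CONCLUSION

The main results require logits linear in the trained parameters. Appendix C covers nonlinear logits with an explicit remainder, which we do not bound for transformers. The improvement over trace bounds disappears when a response's curvature is concentrated in a few directions. Accuracy refers to sampled responses from the training prompt distribution; greedy decoding and distribution shift are not covered. Theorem 2 and Corollary 3 allow Adam, but Theorem 6 does not.

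We have not shown that the logarithms or the dependence on $\nu$ are optimal. The constants are not intended as numerical certificates. A small gap also does not imply that training reaches high accuracy.

Within this model, the worst-case prompt requirement is set by the largest response curvature and the size of the update. Within-class variation can make the score-covariance trace much larger than that curvature. It then increases the completion budget in our GRPO guarantee, while affecting the prompt budget only logarithmically.

## REPRODUCIBILITY STATEMENT

This paper reports no experiments. Beyond textbook probability, the proofs use the Gaussian logarithmic Sobolev inequality, stated in (8), and the trace inequality stated in Appendix A.

## A THE MATRIX BUDGET INEQUALITY

**Lemma 9.** *Let $B_1,\dots,B_m$ be adapted positive semidefinite matrices with $\mathrm{tr}B_j\le1$. Put $S_j=\sum_{i\le j}(B_i-2\mathbb E_{i-1}B_i)$. For $t>0$,*

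$$\Pr(\lambda_{\max}(S_m)\ge t)\le\frac m{e^t-1-t}.$$

*Proof.* For a fixed symmetric matrix $A$ and a bounded random symmetric matrix $B$, Lieb's concavity theorem implies

$$\mathbb E\,\mathrm{tr}\exp(A+B)\le\mathrm{tr}\exp(A+\log\mathbb Ee^B)$$

(Tropp, 2012, Corollary 3.3). Since $0\preceq B_j\preceq I$,

$$\log\mathbb E_{j-1}e^{B_j}\preceq\mathbb E_{j-1}e^{B_j}-I\preceq2\mathbb E_{j-1}B_j.$$

Apply the trace inequality conditionally with $A=S_{j-1}-2\mathbb E_{j-1}B_j$. Monotonicity of the trace exponential and induction give $\mathbb E\,\mathrm{tr}\,e^{S_m}\le\mathrm{tr}\,I$. Following Hsu et al. (2012), subtract the constant and linear terms:

$$\mathbb E\,\mathrm{tr}(e^{S_m}-I-S_m)\le-\mathbb E\,\mathrm{tr}\,S_m=\sum_j\mathbb E\,\mathrm{tr}B_j\le m.$$

The function $e^z-1-z$ is nonnegative everywhere and increasing for $z>0$. Markov's inequality completes the proof. □

## B LOWER BOUNDS AND COUNTEREXAMPLES

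All examples use tokens $a\in\{-1,1\}$ and a uniform base policy. A token *reads coordinate $i$* if its feature is $ae_i/2$. It then has mean $\tanh(\theta_i/2)$ and adds at most $e_ie_i^\top/4$ to $\Gamma_\theta$.

**Proof of Proposition 4.** Rescale to $\Lambda=1$. Put $m=\lfloor B^2\rfloor$ and $\gamma=\frac14\min\{1,\sqrt{m/n}\}$. For $\sigma\in\{-1,1\}^m$, a prompt is $(i,z)$, where $i$ is uniform on $\{1,\dots,m\}$ and $z\in\{-1,1\}$ has mean $\gamma\sigma_i$. One token reads coordinate $i$ and is rewarded if it equals $z$. Thus

$$J(\theta)=\frac12+\frac\gamma{2m}\sum_i\sigma_i\tanh(\theta_i/2).$$

The feasible choice $\theta=\sigma$ attains at least $1/2+0.46\gamma/2$.

Flipping $\sigma_i$ changes the sample law by KL divergence $(n/m)\gamma\log\frac{1+\gamma}{1-\gamma}\le3/16$. Responses give no further information about $\sigma$. For uniform $\sigma$, Pinsker's inequality gives $\mathbb E[\sigma_i\tanh(\hat\theta_i/2)]\le\sqrt{3/32}<0.31$. The average shortfall is therefore at least $0.075\gamma$. Since $m\ge B^2/2$, some $\sigma$ satisfies the claim. □

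**Proof of Proposition 7.** (a) Use $10n$ equally likely prompts. Each has one token, which reads its own coordinate and is rewarded if it equals $1$. A mixed group raises that coordinate by $\eta/2$, so the success probability $p$ never falls below $1/2$. For $\eta\le1$, this raises $p$ by at least $(\eta/2)e^{-1/2}p(1-p)$.

A training prompt receives a mixed group with probability at least $2p(1-p)/n$ at each step. Its expected failure probability $b_k$ therefore satisfies $b_{k+1}\le b_k-\eta b_k^2/(7n)$, by Jensen's inequality. Hence $1/b_N\ge2+\tau/(7n)\ge4$. Expected training accuracy is at least $3/4$. Held-out accuracy is at most $0.55$, because at most $n$ prompts have changed.

(b) Let $L\to\infty$ through odd integers, and set $\eta=L^{-1/8}$ and $N=n$. Use $L$ equally likely prompts, each with its own block of $L$ coordinates. A response reads each coordinate of its block twice, giving tokens $a_j,a_j'$. Its reward is $\mathbf 1\{\sum_ja_ja_j'>0\}$. Here $T=2L$, $\Gamma_\theta\preceq I/2$, $\mathrm{tr}\,\Gamma_0=L/2$, and $\kappa\tau\to0$.

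The products $a_ja_j'$ are independent with means $\tanh^2(\theta_j/2)\ge0$. Every success probability is thus at least $1/2$, with equality at zero. In particular, the expected update at zero vanishes.

The training prompts are distinct with probability tending to one. Each is selected exactly once with probability at least $1/e$, and its group is then mixed with probability $1/2$. At zero, a score has coordinates $(a_j+a_j')/2$. Two independent scores differ in each coordinate independently with probability $5/8$. Thus, with probability tending to one, a mixed group gives at least $L/2$ coordinates magnitude at least $\eta/2$.

The mean of $\sum_ja_ja_j'$ is then at least $(L/2)\tanh^2(\eta/4)$, which has order $L^{3/4}$. By Hoeffding's inequality, that prompt's success probability tends to one. Expected training accuracy is at least $1/2+1/(4e)-o(1)$, while $J\le1/2+n/L$. □

**Proof of Proposition 8.** Take $m$ large, and index coordinates by $u\in\{0,1\}^m$. Prompts are uniform $k$-element subsets $S$ of $\{1,\dots,m\}$. A response first draws a uniform $u$ using $m$ zero-feature tokens. It then visits the $2^k$ coordinates that agree with $u$ outside $S$ and reads each one $2^{m-k}-1$ times. The reward is one if the product of the $2^k$ majority signs is $-1$.

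Each coordinate is visited with probability $2^{k-m}$, so $\mathbb E_y\Gamma_\theta\preceq I/4$. Also $T\le m+2^m$. Take $n=\lfloor\binom mk/2\rfloor$, and let $\mathcal S$ be the set of observed prompts. Define the unit vector

$$\theta_u=2^{-m/2}(-1)^{P(u)},\qquad P(u)=\sum_{S'\in\mathcal S}\prod_{i\in S'}u_i.$$

Summing the monomial for $S'$ over a subcube with free coordinates $S$ gives an odd number exactly when $S'=S$. The product of the signs of the visited coordinates is therefore $-1$ exactly when $S\in\mathcal S$.

Given $u$, the majorities are independent. Each has mean $b_m\,\mathrm{sign}(\theta_{u'})$ at its coordinate $u'$. By the central limit theorem, $b_m$ tends to a positive constant depending only on $k$. Success probabilities are consequently $(1+b_m^{2^k})/2$ on $\mathcal S$ and $(1-b_m^{2^k})/2$ elsewhere. At most half of all prompts lie in $\mathcal S$, so $\mathrm{gap}(\theta)\ge b_m^{2^k}/2$. □

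## C NONLINEAR LOGITS

Suppose the logits are differentiable and every difference of next-token logits is $\sqrt\Lambda$-Lipschitz in $\theta$. Let $\pi_\theta^\omega$ be the policy obtained by linearizing the logits at $\omega$ and evaluating at $\theta$. It has the form (1) and satisfies (A1). Write $\rho_x^\omega(\theta)$ for its curvature violation probability. With $\varepsilon,\kappa$ as in Theorem 1, define

$$e_x(\theta)=\mathbb E_{\omega\sim\mathcal N(\theta,I/\kappa)}\Big[\mathrm{TV}\big(\pi_\theta^\omega(\cdot\mid x),\pi_\theta(\cdot\mid x)\big)+\rho_x^\omega(\theta)\Big].$$

**Corollary 10.** *With probability at least $1-\delta$, every $\theta$ satisfies*

$$|\mathrm{gap}(\theta)|\le\sqrt{\frac{\kappa\|\theta\|^2+\log(2/\delta)}n}+2\varepsilon+\frac1n\sum_ie_{x_i}(\theta)+\mathbb E_xe_x(\theta).$$

*Proof.* Draw $\omega,w$ independently from $\mathcal N(\theta,I/\kappa)$. Run the decoder for the linearization at $\omega$ on input $w$. By (9), its expected reward differs from $p_x(\theta)$ by at most $e_x(\theta)+\varepsilon$. Apply the entropy argument of Theorem 2 to the pair $(\omega,w)$, with prior $P\otimes P$. The KL divergence is $\kappa\|\theta\|^2$. □

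The remainder concerns linearization error between the trained weights and their Gaussian perturbation. It does not require the network to remain linear along the training path.
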